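# Diffeomorphic Contraction Sampler: a short proof of uniform ergodicity under polynomial tail decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brešar and Mijatović proved that their Diffeomorphic Contraction Sampler (DCS), with contraction parameter $\beta>0$, is uniformly ergodic for every positive continuous target density on $\mathbb R^d$ of order $O(|x|^{-d-\beta})$. Their theorem covers four kernels on a ball: Hit-and-Run, the Ball Walk, Random Walk Metropolis and the covariance-floored Dikin Walk. We give a short, self-contained proof. Within some range of the current state, each kernel dominates a multiple of its own target. Squaring the kernel multiplies this range by $3/2$, so a power of the kernel dominates a multiple of the target on the whole ball. No analysis near the boundary and no lower bound on the density over compact sets are needed.

*2020 Mathematics Subject Classification.* 60J05, 60J22, 65C05.

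*Key words and phrases.* Heavy tails, uniform ergodicity, Doeblin's condition, Ball Walk, Hit-and-Run, Dikin Walk.

## 1. Introduction

Standard Markov chain Monte Carlo algorithms converge only at a polynomial rate when the target has polynomial tails [3]. One remedy is to move the problem to a bounded space [4, 12]. The sampler of Brešar and Mijatović [2] uses a Euclidean ball $B(R)$ and a radial map with a parameter $\beta>0$. Their main result, [2, Theorem 3.1], gives uniform ergodicity for positive continuous targets satisfying $\pi(x)=O(|x|^{-d-\beta})$.

The tail condition makes the density of the transformed target $\nu_B$ bounded above. Two obstacles remain. The density need not be bounded below, since it tends to zero at the boundary whenever $\pi(x)=o(|x|^{-d-\beta})$. Moreover, a Ball Walk with short steps has no one-step minorisation on the whole ball. Our proof handles both obstacles together, and has the following three features.

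**(I) One inequality for four kernels.** Each kernel $Q$ in the theorem satisfies, for some $a,r>0$,

$$
Q(z,dw)\ \ge\ a\,\mathbf 1_{\{|z-w|<r\}}\,\nu_B(dw),\qquad z\in B(R). \tag{Loc}
$$

We call $r$ the *range*. The reason is that each kernel accepts a nearby point at least as readily, up to a constant, as one trial of rejection sampling does (Lemma A.2). After this step, only (Loc) and the invariance of $\nu_B$ are used about $Q$.

**(II) The inequality improves itself.** If $Q$ satisfies (Loc) with range $r$, then $Q^2$ satisfies it with range $3r/2$, as one sees by passing near the midpoint of $z$ and $w$ (Lemma A.3). Points close to the boundary need no separate treatment, because the decay of the density is already contained in $\nu_B$.

**(III) No small-set theory.** Once the range reaches $2R$, the corresponding power of $Q$ contracts functions of mean zero in the supremum norm, and the theorem follows. No convergence theorem for Markov chains is quoted, and no lemma of [2] is assumed.

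Section 2 defines the sampler and its kernels. Section 3 states the theorem and discusses earlier work, including the limits of our comparison with [2]. Section 4 concludes. The complete proof is in Appendix A.

## 2. The diffeomorphic sampling framework

The construction in this section is that of [2]. Write $B(s):=\{z\in\mathbb R^d:|z|<s\}$, and let $J_G:=|\det DG|$ for a differentiable map $G$. The total variation distance is $\|\eta-\eta'\|_{\rm TV}:=\sup_A|\eta(A)-\eta'(A)|$.

### 2.1. The radial map

Fix $\beta>0$. Let $\phi=\phi_\beta:[0,1)\to[0,\infty)$ be strictly increasing and differentiable, with

$$
(1-t)\phi(t)^\beta\to c,\qquad (1-t)\frac{\phi'(t)}{\phi(t)}\to c'\qquad\text{as }t\uparrow1, \tag{1}
$$

for some $c,c'\in(0,\infty)$. Assume that $\mathrm{RC}_\beta(y):=\phi(|y|)y$ is a $C^1$-diffeomorphism from $B(1)$ onto $\mathbb R^d$. The standard example is $\phi(t)=(1-t^\beta)^{-1/\beta}$.

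### 2.2. The total diffeomorphism and the transformed target

Fix $R>0$, $\mu\in\mathbb R^d$ and a $C^1$-diffeomorphism $\mathcal T_\omega$ of the closed unit ball. Put $B:=B(R)$. The map denoted by $\mathrm{RC}_{\rm total}$ in [2] is

$$
F:B\to\mathbb R^d,\qquad F(z):=\mu+R\cdot\mathrm{RC}_\beta\big(\mathcal T_\omega(z/R)\big).
$$

Let $\nu$ be a probability measure with density proportional to $\pi:\mathbb R^d\to(0,\infty)$. The kernels below do not depend on the normalising constant, so we take $\int\pi=1$. The image $\nu_B$ of $\nu$ under $F^{-1}$ has the positive density

$$
\pi_B(z)=\pi\big(\mu+R\cdot\mathrm{RC}_\beta(y)\big)\,J_{\mathrm{RC}_\beta}(y)\,J_{\mathcal T_\omega}(z/R),\qquad y=\mathcal T_\omega(z/R),\quad z\in B. \tag{2}
$$

Set $\pi_B:=0$ outside $B$.

### 2.3. The sampler and its Markov kernels

> **Algorithm (DCS).** The input is a Markov kernel $Q$ on $B$ that leaves $\nu_B$ invariant. Given $X_n=x$, draw $Z$ from $Q(F^{-1}(x),\cdot)$ and set $X_{n+1}:=F(Z)$.

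Three of the four kernels are of Metropolis–Hastings type. From $z\in B$, they propose $w$ with density $q(z,w)$ and stay at $z$ if $w\notin B$. A proposal $w\in B$ is accepted with probability

$$
\min\Big\{1,\frac{\pi_B(w)q(w,z)}{\pi_B(z)q(z,w)}\Big\}.
$$

The proposals are as follows, where $\gamma>0$ is arbitrary.

**(DCS-BW) Ball Walk.** The proposal is uniform on $z+B(\gamma)$.

**(DCS-RWM) Random Walk Metropolis.** The proposal is Gaussian with mean $z$ and a fixed positive definite covariance.

**(DCS-DW) Covariance-floored Dikin Walk.** The proposal is Gaussian with mean $z$ and covariance

$$
\Sigma_\lambda(z)=\frac{\gamma^2}{d}\big(H(z)^{-1}+\lambda I_d\big),\qquad\lambda>0.
$$

The local metric $H$ may be any measurable field of positive definite matrices with bounded inverse. This includes every positive multiple of the Hessian of the logarithmic barrier, since

$$
\nabla^2\big[-\log(R^2-|z|^2)\big]=\frac{2I_d}{R^2-|z|^2}+\frac{4zz^\top}{(R^2-|z|^2)^2}\succeq\frac{2I_d}{R^2-|z|^2}\succeq\frac{2I_d}{R^2}. \tag{3}
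$$

The fourth kernel moves along a random chord.

**(DCS-HnR) Hit-and-Run.** Draw $\theta$ uniformly from $\mathbb S^{d-1}$ and let $I:=\{t\in\mathbb R:z+t\theta\in B\}$. Move to $z+t\theta$, where $t$ is chosen in either of two ways.

- *Exact version.* Draw $t$ from the density on $I$ proportional to $\pi_B(z+t\theta)$.
- *Slice version, for continuous $\pi$.* Draw a level $U$ uniformly from $(0,\pi_B(z))$. Draw uniform trials $t$ from a bracket, initially $I$, until $\pi_B(z+t\theta)>U$. After a failed trial, the bracket is either always kept or always shrunk to that trial point as in [9]. Continuity ensures termination.

All these kernels leave $\nu_B$ invariant, as the algorithm requires. The first three satisfy detailed balance. For each $\theta$, Hit-and-Run preserves the conditional law of $\nu_B$ on every chord parallel to $\theta$ (see [9] for the slice update).

## 3. Convergence theory

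### 3.1. Uniform ergodicity

For continuous $\pi$, the following is [2, Theorem 3.1]. Its proof is in Appendix A.

**Theorem 3.1 (Uniform ergodicity).** *Let $\beta$ and $F$ be as in Sections 2.1 and 2.2. Let $\pi:\mathbb R^d\to(0,\infty)$ be continuous and satisfy*

$$
\limsup_{|x|\to\infty}\pi(x)|x|^{d+\beta}<\infty. \tag{A-$\beta$}
$$

*Let $X$ be generated by Algorithm (DCS), with $Q$ given by (DCS-HnR), (DCS-BW), (DCS-RWM) or (DCS-DW), the last with $\lambda>0$ and $H^{-1}$ bounded. Then there is $\rho\in(0,1)$ such that*

$$
\|\mathbb P_x(X_n\in\cdot)-\nu\|_{\rm TV}\le2\rho^n\qquad\text{for all }x\in\mathbb R^d\text{ and }n\in\mathbb N.
$$

*Except for the slice version of Hit-and-Run, continuity of $\pi$ may be replaced by Borel measurability and local boundedness.*

*Remark 3.2.* For Hit-and-Run and the two Gaussian kernels, the proof gives the bound $(1-\kappa/M)^n$. Here $M=\sup\pi_B$, and $\kappa$ is the explicit constant in the proof of Lemma A.2, which does not depend on the target.

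*Remark 3.3.* Positivity of $\pi$ and the floor $\lambda>0$ are hypotheses of [2, Theorem 3.1], although the accompanying slides do not spell them out. Neither can simply be omitted, and the same is true of the bound on $H^{-1}$.

(a) If $\pi_B$ vanishes on an annulus of width greater than $\gamma$ and has mass on both sides, the Ball Walk cannot pass from one side to the other.

(b) Let $\lambda=0$ and let $H$ be a positive multiple of the barrier Hessian. By (3), $\Sigma_0(z)\to0$ as $|z|\uparrow R$. Hence $Q(z,B(s))\to0$ for every $s<R$. The same limit holds for each $Q^n$, by induction and the inequality

$$
Q^{n+1}(z,B(s))\le Q(z,B(s'))+\sup_{s'\le|v|<R}Q^n(v,B(s)),\qquad s'<R.
$$

Letting $s\uparrow R$ shows that $\sup_z\|Q^n(z,\cdot)-\nu_B\|_{\rm TV}=1$ for every $n$.

(c) If $\Sigma_\lambda(z)$ has an eigenvalue $s>R^2$, projection onto its eigenvector shows that the proposal lies in $B$ with probability at most $R/\sqrt s$. Thus $Q^n(z,\{z\})\ge(1-R/\sqrt s)^n$, whereas $\nu_B(\{z\})=0$. An unbounded $H^{-1}$ therefore rules out uniform ergodicity.

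### 3.2. Related literature and the present proof

The sampler and the theorem are due to Brešar and Mijatović. So is the observation that (A-$\beta$) bounds $\pi_B$: Lemma A.1 writes out the computation indicated in [2, Sections 2.1–2.3]. Boundedness of a transformed density plays the same role for the spherical samplers in [12, Theorem 2.1] and [4, Theorem 1].

The elementary estimates we use also have precedents. Minorisation by the target itself is familiar from the independence sampler [6], and bounded densities give uniform ergodicity of the ideal slice sampler on sets of finite volume [8]. The polar-coordinate calculation for Hit-and-Run goes back to [11, 1]. The closest result for its slice version is that of Hasenpflug [5, Theorem 1], who proves a one-step minorisation for geodesic slice sampling with a bounded density on a relatively compact domain. Our estimate for that kernel is a Euclidean form of the same calculation. The final contraction step is Doeblin's argument; see [7, Chapter 16].

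For Metropolis chains with short steps, the standard tool is due to Roberts and Tweedie [10, Theorem 2.2]. It shows that compact sets are small when the proposal density is bounded below near the diagonal and the target is bounded away from zero and infinity on compact sets. It does not apply directly to the whole of $B$, where the infimum of $\pi_B$ may be zero. A proof along that route has three further parts:

1. smallness of an inner ball, obtained from a lower bound on $\pi_B$ and a sequence of local moves;
2. a uniform estimate for entering that ball from near the boundary;
3. the convergence theorem for a small state space.

Lemma A.3 is a variant of the classical idea of concatenating local moves. The simplification comes from carrying it out with respect to $\nu_B$ rather than Lebesgue measure. One two-step integral then replaces parts 1 and 2, and part 3 reduces to subtracting a multiple of $\nu_B$. The lower bound on the density is removed altogether. Indeed, the last assertion of Theorem 3.1 covers densities whose essential infimum is zero on every ball.

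The only earlier proof of the full theorem known to us is in [2, Appendix A.2]. We had access to Sections 1–3.2 of [2] and to the slides, but not to the appendices. The comparison above is therefore with the standard route, and we cannot say how much the original proof overlaps with ours. For the same reason, Section 2.3 follows the descriptions of the kernels in the main text and slides, together with their standard definitions. Remark A.4 covers further common implementations.

## 4. Conclusion

Under the hypotheses of Theorem 3.1, uniform ergodicity rests on two facts. A bounded density gives (Loc), and on a ball with a fully supported target the range in (Loc) grows under squaring. The resulting constants deteriorate rapidly with the dimension. The argument does not recover the polynomial mixing times in [2, Theorem 3.6], which are transferred from the theory of log-concave sampling under stronger assumptions. Nor does it address the question, left open in [2, Remark 3.4], of uniform ergodicity for the Langevin kernel.

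## Appendix A. Proofs

Throughout, $\pi$ is positive, Borel and locally bounded, and satisfies (A-$\beta$).

### A.1. The local inequality

**Lemma A.1.** *$M:=\sup_B\pi_B$ is finite.*

*Proof.* By local boundedness and (A-$\beta$), there is $K<\infty$ such that $\pi(\mu+Rv)\le K(1+|v|)^{-d-\beta}$ for all $v\in\mathbb R^d$. The Jacobian $J_{\mathcal T_\omega}$ is continuous on the closed unit ball, and hence bounded. By (2), it suffices to show that the continuous function $J_{\mathrm{RC}_\beta}/(1+|\mathrm{RC}_\beta|)^{d+\beta}$ on $B(1)$ stays bounded as $t=|y|\uparrow1$.

The derivative of $\mathrm{RC}_\beta$ at $y\neq0$ has eigenvalue $\phi(t)+t\phi'(t)$ along $y$ and eigenvalue $\phi(t)$ on $y^\perp$. By (1),

$$
\frac{J_{\mathrm{RC}_\beta}(y)}{|\mathrm{RC}_\beta(y)|^{d+\beta}}
=\frac{(1-t)+t(1-t)\phi'(t)/\phi(t)}{t^{d+\beta}\,(1-t)\phi(t)^\beta}\longrightarrow\frac{c'}{c}<\infty.\qquad\square
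$$

**Lemma A.2.** *Each kernel in Section 2.3 satisfies (Loc) for some $a,r>0$.*

*Proof.* We obtain $a=\kappa/M$ for a constant $\kappa>0$.

*Metropolis–Hastings kernels.* There are $\kappa,r>0$ such that $q(z,w)\ge\kappa$ for all $z,w\in B$ with $|z-w|<r$. For the Ball Walk, take $r=\gamma$ and $\kappa=1/\mathrm{vol}\,B(\gamma)$. For the Gaussian proposals, the eigenvalues of the covariance lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$. Take $r=2R$ and $\kappa=g_d\,s_+^{-d/2}e^{-2R^2/s_-}$, where $g_d$ is the standard Gaussian density at the origin.

Both $1$ and $\pi_B(w)/\pi_B(z)$ are at least $\pi_B(w)/M$. So for $z,w\in B$ with $|z-w|<r$, the density of an accepted move is

$$
\min\Big\{q(z,w),\ q(w,z)\frac{\pi_B(w)}{\pi_B(z)}\Big\}\ \ge\ \frac{\kappa}{M}\,\pi_B(w).
$$

*Hit-and-Run.* The interval $I$ has length at most $2R$. Given $\theta$, the law of $t$ dominates the measure

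$$
\frac{\pi_B(z+t\theta)}{2RM}\,dt. \tag{4}
$$

In the exact version, this holds because the normalising integral is at most $2RM$. In the slice version, the first trial is uniform on $I$ and succeeds with probability $\min\{1,\pi_B(z+t\theta)/\pi_B(z)\}\ge\pi_B(z+t\theta)/M$.

Let $\sigma$ be the surface measure of the whole sphere $\mathbb S^{d-1}$, with $\sigma=2$ if $d=1$. Average (4) over $\theta$, keep only $t>0$, and use polar coordinates centred at $z$. For Borel $A\subset B$, this gives

$$
Q(z,A)\ \ge\ \frac1{2RM\sigma}\int_A\frac{\pi_B(w)}{|w-z|^{d-1}}\,dw\ \ge\ \frac{\nu_B(A)}{\sigma(2R)^dM}.
$$

This is (Loc) with $r=2R$ and $\kappa=\sigma^{-1}(2R)^{-d}$. $\square$

### A.2. Proof of uniform ergodicity

**Lemma A.3.** *If a Markov kernel $P$ on $B$ satisfies (Loc) with range $r$, then $P^2$ satisfies (Loc) with range $3r/2$ and some positive constant.*

*Proof.* Cover $B$ by finitely many open balls of radius $r/8$ with centres in $B$. Let $p$ be the least of their $\nu_B$-masses, so that $p>0$. Every open ball of radius $r/4$ centred in $B$ contains one of them, and therefore has mass at least $p$.

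Let $z,w\in B$ satisfy $|z-w|<3r/2$. Their midpoint lies in $B$, and any point within $r/4$ of it is within $r$ of both $z$ and $w$. Applying (Loc) twice and using Tonelli's theorem, we get

$$
P^2(z,dw)\ \ge\ a^2\,\nu_B\big(\{v:|z-v|<r,\ |v-w|<r\}\big)\,\nu_B(dw)\ \ge\ a^2p\,\mathbf 1_{\{|z-w|<3r/2\}}\,\nu_B(dw).\qquad\square
$$

*Proof of Theorem 3.1.* Take $r$ from Lemma A.2. Choose an integer $k\ge0$ with $(3/2)^kr\ge2R$, and put $N:=2^k$. Any two points of $B$ are less than $2R$ apart, so $k$ applications of Lemma A.3 give $\varepsilon>0$ such that

$$
Q^N(z,\cdot)\ge\varepsilon\nu_B\qquad\text{for all }z\in B.
$$

Thus $Q^N(z,\cdot)-\varepsilon\nu_B$ is a non-negative measure of mass $1-\varepsilon$. For every bounded Borel function $h$ on $B$ with $\nu_B(h)=0$, it follows that

$$
|Q^Nh(z)|=\Big|\int h\,d\big(Q^N(z,\cdot)-\varepsilon\nu_B\big)\Big|\le(1-\varepsilon)\sup|h|.
$$

The kernel $Q$ does not increase the supremum norm and, by invariance, preserves the condition $\nu_B(h)=0$. Hence $\sup|Q^nh|\le(1-\varepsilon)^{\lfloor n/N\rfloor}\sup|h|$.

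For Borel $A\subset\mathbb R^d$, take $h=\mathbf 1_A\circ F-\nu(A)$. Since $(F^{-1}(X_n))_n$ is a Markov chain with kernel $Q$,

$$
|\mathbb P_x(X_n\in A)-\nu(A)|=|Q^nh(F^{-1}(x))|\le(1-\varepsilon)^{\lfloor n/N\rfloor}.
$$

We may decrease $\varepsilon$ so that $\varepsilon\le1/2$. The right-hand side is then at most $2\rho^n$, with $\rho:=(1-\varepsilon)^{1/N}\in(0,1)$. $\square$

*Remark A.4 (Other implementations).* The proof applies to every $\nu_B$-invariant kernel satisfying (Loc). This includes the following variants.

- A lazy kernel, which holds with probability $1/2$, satisfies (Loc) with $a$ halved.
- Hit-and-Run with a Metropolis-corrected uniform proposal on the chord satisfies (4), by the first-trial estimate.
- The slice version may build its bracket by stepping out from a uniformly placed interval of width $s$, as in [9]. That interval contains $(-s/4,s/4)$ with probability $1/2$, independently of $\theta$ and $U$, and the bracket has length at most $2R+2s$. So (4) holds on $|t|<s/4$ with $2R$ replaced by $4(R+s)$, which gives (Loc) with range $s/4$.

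## References

[1] C. J. P. Bélisle, H. E. Romeijn and R. L. Smith. Hit-and-run algorithms for generating multivariate distributions. *Math. Oper. Res.* 18 (1993), 255–266.

[2] M. Brešar and A. Mijatović. Diffeomorphic Markov Chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284 (2026). Slides of the same title by A. Mijatović, 4 August 2026.

[3] M. Brešar, A. Mijatović and G. O. Roberts. Central Limit Theorem for ergodic averages of Markov chains & the comparison of sampling algorithms for heavy-tailed distributions. arXiv:2512.18255 (2025).

[4] S. Grazzi, S. Liu, G. O. Roberts and J. Yang. Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066 (2026).

[5] M. Hasenpflug. Uniform ergodicity of geodesic slice sampling. arXiv:2510.06748 (2025).

[6] K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* 24 (1996), 101–121.

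[7] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[8] A. Mira and L. Tierney. Efficiency and convergence properties of slice samplers. *Scand. J. Statist.* 29 (2002), 1–12.

[9] R. M. Neal. Slice sampling. *Ann. Statist.* 31 (2003), 705–767.

[10] G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* 83 (1996), 95–110.

[11] R. L. Smith. Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. *Oper. Res.* 32 (1984), 1296–1308.

[12] J. Yang, K. Łatuszyński and G. O. Roberts. Stereographic Markov chain Monte Carlo. *Ann. Statist.* 52 (2024), 2692–2713.
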